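# The Cost of Approximating Linear Fitted-Q Iteration with Multiple Reward Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear fitted-Q iteration with $D$ reward signals produces Q-functions that are piecewise linear, but not convex, in the decision maker's preference. Lizotte, Bowling and Murphy (2012) computed these functions exactly and suggested that simple approximations might replace them. We determine how far this is possible for balanced trial data with bounded rewards, $T$ stages and $A$ actions. In the worst case over sample sizes and features, the least root-mean-square error attainable with $n^{D-1}$ linear pieces, for $n$ a power of two, is

$$A^{(T-1)/2}\;n^{-3/2}\binom{\log_2 n+T-2}{T-2},$$

up to a factor $e^{O(T)}$ and a constant depending on $D$. Interpolation on a uniform grid attains this rate. For two rewards, we also count how often a recommendation reverses by a fixed margin as the preference varies. At an initial state holding a fixed share of the sample, the worst-case count is exponential in $T$, with base $\Theta((A\log^2A)^{1/3})$ when the margin and share are small enough in terms of $A$. The examples attaining this base keep the sample size, the number of features and all fitted values bounded as $T$ grows. Our lower bounds use misspecified features.

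**Keywords:** reinforcement learning, dynamic programming, linear regression, preference elicitation, lower bounds

## 1. Introduction

A treatment for a chronic disease is judged on several outcomes, and patients weigh those outcomes differently. An analyst who builds a decision aid from a sequentially randomized trial therefore needs a learned policy for every weighting. Lizotte et al. (2012) showed how to obtain all of these policies at once, by carrying an exact piecewise-linear representation through each regression of fitted-Q iteration. Their decision aid reports, for each treatment, the preferences under which it appears best.

Exactness can be expensive. With two rewards and $N$ trajectories, their bound on the number of pieces of the first-stage Q-function is $O((NA)^{T-1})$. In their schizophrenia example, however, the learned policies were simple. In their Section 7.2 they attribute this to large-scale smoothness of the Q-functions and propose exploiting it by approximation.

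This raises two questions. Does an approximation always exist whose size is independent of the number of patients and features? If so, how small can it be? The usual arguments for approximating value functions over a simplex rely on convexity, which regression destroys. We show that such approximations exist nonetheless, and we give matching lower bounds.

## 2. Existing Results and Our Contributions

For a known finite model, the optimal value is convex in the preference. Barrett and Narayanan (2008) compute it exactly. Etessami et al. (2008) show that exact Pareto curves can have superpolynomial size, while approximations of polynomial size exist for a fixed number of objectives. Recent work studies the sample complexity of tabular problems with many rewards (Chen and Zhang, 2026; Wang, 2026). These results do not describe the non-convex functions produced by repeated regression.

It is well known that regression can amplify perturbations from one stage to the next (Tsitsiklis and Van Roy, 1996; Wang et al., 2021). Under uniform randomization, the change-of-measure argument used by Murphy (2005) limits the amplification to $\sqrt A$ per stage. Applied to preferences, that argument gives interpolation error of order $1/n$, and at most about $A^{T/2}$ reversals of a recommendation. We are not aware of sharper bounds that are independent of the sample size and the features. This paper contributes:

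- The worst-case approximation error on balanced data, for any number of rewards (Theorem 3). For fixed $T$ and $D$, the powers of $n$, $\log n$ and $A$ are all exact.
- A proof that uniform grid interpolation attains this rate, even in comparison with pieces chosen after seeing the data.
- For two rewards, the base of exponential growth of the number of reversals, up to an absolute constant (Theorem 9). The lower bound constrains accurate decision aids of any functional form.

## 3. Background

We first fix the framework, and then describe the ideas we borrow from analysis and from the theory of neural networks.

### 3.1 Problem Framework

A *problem* has $T\ge2$ stages, $A\ge2$ actions per stage and $D\ge2$ basis rewards. It consists of $N$ trajectories $(s_t^i,a_t^i,r_t^i)_{t\le T}$ with $r_t^i\in[-1,1]^D$, together with feature maps $\phi_t(s,a)$. The design matrix $\Phi_t$ has rows $\phi_t(s_t^i,a_t^i)^{\mathsf T}$ and full column rank. Preferences $\delta=(\delta_{[0]},\dots,\delta_{[d]})$ lie in the probability simplex $\Sigma$, of dimension $d=D-1$.

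Starting from $\hat V_{T+1}=0$, fitted-Q iteration sets

$$
\begin{aligned}
y_t^i(\delta)&=\delta^{\mathsf T}r_t^i+\hat V_{t+1}(s_{t+1}^i,\delta),&
\hat\beta_t(\delta)&=(\Phi_t^{\mathsf T}\Phi_t)^{-1}\Phi_t^{\mathsf T}y_t(\delta),\\
\hat Q_t(s,a,\delta)&=\phi_t(s,a)^{\mathsf T}\hat\beta_t(\delta),&
\hat V_t(s,\delta)&=\max_a\hat Q_t(s,a,\delta).
\end{aligned}
$$

These equations define continuous piecewise-linear functions for all $\delta\in\mathbb R^D$.

**Definition 1 (Balance and coverage)** *A problem is* balanced *if, at each stage and each observed state, all actions occur equally often. It has* coverage $L$ *if, for every $t$,*

$$\sum_{i=1}^N\sum_{a}\phi_t(s_t^i,a)\phi_t(s_t^i,a)^{\mathsf T}\preceq L\,\Phi_t^{\mathsf T}\Phi_t.$$

Necessarily $L\ge1$, and a balanced problem has coverage $A$. Coverage also accommodates continuous states. With uniform randomization and finite, nonsingular feature second moments, the law of large numbers gives coverage $(1+o(1))A$.

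**Definition 2 (Approximation error)** *An* $M$-piece approximation *is a map $\tilde\beta$ that is affine on each of at most $M$ convex polytopes partitioning $\Sigma$. It need not be continuous. With $\delta$ uniform on $\Sigma$, its error is*

$$\Big(\mathbb E_\delta\,\tfrac1N\big\|\Phi_1\big(\hat\beta_1(\delta)-\tilde\beta(\delta)\big)\big\|^2\Big)^{1/2}.$$

*Let $\mathcal E(M)$ be the supremum, over balanced problems with given $T,A,D$, of the infimum of this error over $M$-piece approximations.*

This is the representation used by the exact algorithm, with a limit on the number of pieces. The supremum places no restriction on $N$ or on the number of features.

### 3.2 Related Approaches

Bourdaud and Meyer (1991) and Oswald (1992) proved that $f\mapsto|f|$ is bounded on $L^2$-based spaces of smoothness below $3/2$; see also Musina and Nazarov (2017). The threshold $3/2$ is theirs, and Oswald also works with linear splines. We need an estimate at the threshold itself, with a constant independent of the number of functions being maximized. We also need to show that its loss can recur at every stage.

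Our examples pass through ReLU networks. Generating oscillations by composition is a standard device (Montúfar et al., 2014; Telgarsky, 2016). Here the weights must have bounded spectral norm, because least squares is an orthogonal projection. Neumayer et al. (2022) study the second-order variation of networks under such constraints. Our construction also adapts the classical fact that a bounded Fourier multiplier, such as the Hilbert transform, can turn a jump into a logarithmic singularity.

## 4. Approximate Value Functions for All Tradeoffs

We state the main result, then develop the upper and lower bounds in turn. Appendix A contains the proofs.

**Theorem 3** *Let $n=2^j$ for an integer $j\ge0$, and put*

$$\Lambda=A^{(T-1)/2}\,n^{-3/2}\binom{j+T-2}{T-2}.$$

*There are constants $c_D,C_D>0$, depending only on $D$, such that*

$$c_D\,2000^{-T}\Lambda\;\le\;\mathcal E(n^{D-1})\;\le\;C_D\,10^{T}\Lambda .$$

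*Algorithm 1 achieves the upper bound. It does so on every problem with coverage $L$, with $L$ replacing $A$.*

In particular, for fixed $T$, $A$ and $D$, the number of pieces needed to guarantee error $\varepsilon$ on all balanced problems is

$$\Theta\Big(\big(\varepsilon^{-1}\log^{T-2}(1/\varepsilon)\big)^{2(D-1)/3}\Big)\qquad(\varepsilon\to0).$$

> **Algorithm 1** Grid Interpolation
>
> 1. For each $\delta\in\Sigma$ whose coordinates are multiples of $1/n$, compute $\hat\beta_1(\delta)$ by single-reward fitted-Q iteration.
> 2. Interpolate linearly over the $n^{D-1}$ simplices of the Freudenthal triangulation of this grid.

Lovejoy (1991) used the same grid to approximate convex POMDP value functions.

### 4.1 Upper Bound: Arbitrary State Features

Extend a function $f:[0,1]\to\mathbb R$ by $f(0)$ on the left and $f(1)$ on the right. For $j\ge0$ and $k\in\mathbb Z$, define

$$\mu_jf(k)=2^j\Big[f\big(\tfrac{k-1}{2^j}\big)-2f\big(\tfrac{k}{2^j}\big)+f\big(\tfrac{k+1}{2^j}\big)\Big],\qquad b_j(f)=\|\mu_jf\|_{\ell^2}.$$

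Thus $\mu_jf$ lists the changes of slope of the interpolant of $f$ at spacing $2^{-j}$. We follow $b_j$ through the two operations of a value backup.

#### 4.1.1 Maximization

**Lemma 4 (Max of arbitrary functions)** *For any finite family of functions $g_a:[0,1]\to\mathbb R$,*

$$b_j\big(\max_ag_a\big)\le3\sum_{i=0}^{j}\Big(\sum_ab_i(g_a)^2\Big)^{1/2}.$$

A maximum inherits its downward bends from the functions being maximized. An upward bend either remains visible on coarser grids or is cancelled there by downward bends. The sum over $i$ accounts for these cancellations.

#### 4.1.2 Regression on State Features

Regression cannot increase the mean of $b_j^2$ over the sample. Passing from the observed actions to all actions costs a factor $\sqrt L$. Combining these facts with Lemma 4 gives the following.

**Proposition 5** *Suppose a problem has coverage $L$. Let $\delta(x)=\delta^0+x\eta$ for $x\in[0,1]$, where $\delta^0,\eta\in\mathbb R^D$ and $\|\eta\|_1\le D$. Then*

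$$\Big(\frac1N\sum_{i=1}^Nb_j\big(\hat Q_1(s_1^i,a_1^i,\delta(\cdot))\big)^2\Big)^{1/2}\le B_j:=D\,(6\sqrt L)^{T-1}\binom{j+T-2}{T-2}.$$

### 4.2 Lower Bound: Balanced Trials

The upper bound loses a factor $\sqrt A$ and a sum over scales at each stage. We now show that one trial can incur both losses repeatedly.

An *$\ell$-layer network* is a map $W_{\ell+1}\rho W_\ell\cdots\rho W_1$ from $\mathbb R^D$ to a Hilbert space. Each $W_l$ is a *contraction*, meaning a linear map of norm at most one. Each hidden space is a separable real $L^2$ space, and $\rho$ takes the pointwise positive part. The network is *finite* if its hidden spaces are $\mathbb R^k$.

Networks are positively homogeneous. Since $\rho\rho=\rho$, layers can be added without changing the map.

#### 4.2.1 From Networks to Trials

**Lemma 6** *(a) Every network is a uniform limit on $\Sigma$ of finite networks with the same number of layers.*

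*(b) Let $k$ be a multiple of $D$. Let $W_1\in\mathbb R^{k\times D}$ and $W_2,\dots,W_T\in\mathbb R^{k\times k}$ be contractions. Put $z_0=\delta$, $z_l=(W_lz_{l-1})^+$ and $G=\sqrt A/2$. There is a balanced problem with $3kA$ trajectories, $k$ features, and equally frequent states $\mathrm{src}_i,\mathrm{dec}_i,\mathrm{idle}_i$ $(i\le k)$ such that, at stage $t=T+1-l$:*

- *The vector $(\hat Q_t(\mathrm{dec}_i,1,\delta))_i$ equals $\sqrt{k/D}\,G^lW_lz_{l-1}$.*
- *For each $a$, the vector $(\hat Q_t(\mathrm{src}_i,a,\delta))_i$ has norm at most $\sqrt{k/D}\,G^{l-1}\|z_{l-1}\|$. It equals $\sqrt{k/D}\,G^{l-1}z_{l-1}$ if $l\ge2$ and $W_l=0$.*
- *All other fitted Q-values are zero.*

In this construction, the fitted functions depend only on the empirical state-action frequencies, and do so continuously. Independent sampling with uniform initial states and uniform randomization therefore reproduces them as $N\to\infty$.

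#### 4.2.2 Gaining a Logarithm at Each Stage

Let $H_h(y)=(h-|y|)^+$, so that $\|H_h\|_2^2=2h^3/3$. Define

$$\alpha_{\ell,j}=\frac{10^{-3\ell}}{5}\binom{j+\ell-1}{\ell-1}.$$

**Lemma 7** *For integers $\ell\ge1$ and $j\ge0$, and any $0<h\le2^{-j}$, some $\ell$-layer network maps $(1-x,x)$ to $\alpha_{\ell,j}H_h(\cdot-x)\in L^2(\mathbb R)$ for all $x\in[0,1]$.*

Each layer first converts a kink into an odd function whose slope at zero collects equal contributions from many scales. Taking the positive part then creates a kink that is stronger in proportion to the number of scales. The resulting curve moves to an orthogonal direction whenever $x$ changes by $2h$, so a long linear piece cannot follow it.

## 5. Reversals of the Recommended Action

A complicated value function might still induce a simple policy, so we now examine the policy directly. In this section $D=2$ and $\delta=(1-x,x)$.

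**Definition 8 (Reversals)** *An initial state $s$ has $m$* reversals of margin $\gamma$ *if, for some action $a$ and some $0\le x_0<\dots<x_m\le1$, the advantage*

$$\hat Q_1(s,a,x)-\max_{a'\ne a}\hat Q_1(s,a',x)$$

*is alternately at least $\gamma$ and at most $-\gamma$ at these points, starting with either sign.*

Consider any decision aid whose recommendations have fitted value less than $\gamma$ below the best. At such a state, it must change its recommendation at least $m$ times.

With tabular features, reversals are few. The advantage is then a difference of convex $2T$-Lipschitz functions, so its slope has total variation at most $8T$. On the other hand, $m\ge2$ reversals force variation at least $\sum_i2\gamma/(x_i-x_{i-1})\ge2\gamma m^2$. Hence $m\le\max\{1,2\sqrt{T/\gamma}\}$. General features behave very differently.

**Theorem 9** *Let $\lambda_A=(A\log_2^2A)^{1/3}$.*

*(a) In a balanced problem, an initial state shared by a fraction $\nu>0$ of the trajectories has at most*

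$$22\,(\gamma\sqrt\nu)^{-4/5}\,(53\lambda_A)^T$$

*reversals of margin $\gamma\in(0,1]$.*

*(b) There is an absolute constant $c>0$ with the following property. For every $A\ge2$ there are $N$, $p$, $\gamma>0$ and*

$$\lambda>\max\{A^{1/3},\,c\lambda_A\}$$

*such that, for all sufficiently large $T$, some balanced problem has an observed initial state with at least $\lambda^T$ reversals of margin $\gamma$. This problem has $N$ trajectories and at most $p$ features per stage, and all its fitted Q-values on $\Sigma$ lie in $[-1,1]$.*

In part (b) we have $\nu\ge1/N$, so part (a) shows that the base is optimal up to an absolute constant. Growth is exponential even for two actions, and clipping the fitted values to $[-1,1]$ would not prevent it. The construction repeats the following block.

**Lemma 10 (Folding)** *Let $\ell\ge1$, $n=2^j$ and $0<\kappa\le\alpha_{\ell,j}n^{-3/2}/100$. There is a continuous $\psi:[0,1]\to[0,1]$ that is alternately at least $3/4$ and at most $1/4$ at the points $y_i=\frac14+\frac i{2n}$, $0\le i\le n$, and such that a finite $(\ell+1)$-layer network maps $(1-x,x)$ to $\kappa\,(1-\psi(x),\psi(x))$.*

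Folding $n$ times shrinks the signal by roughly $n^{3/2}$, while each stage restores a factor of order $\sqrt A\log A$. Balancing the two gives $\lambda_A$.

## 6. Discussion and Future Work

### 6.1 Limitations

Our results concern approximation of the fitted Q-functions, and say nothing about how close those functions are to the true ones. The examples use misspecified features, and we do not claim that they resemble clinical data. They show that balance, bounded rewards and bounded fitted values are together insufficient to guarantee a simple decision aid.

The features in the lower bound of Theorem 3 may grow in number with $n$, unlike those in Theorem 9(b). Also, a small mean-square error does not certify that an action is dominated. Exact methods remain useful for that purpose.

### 6.2 Constants

We have not optimized the constants. Because of the factors exponential in $T$, Theorem 3 is most informative when $A$ or $n$ is large. The exact base of growth in Theorem 9 for a given $A$ remains open.

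## 7. Conclusion

On balanced data with bounded rewards, linear fitted-Q iteration is always smooth enough in the preference to admit approximations whose size is independent of the sample size and the number of features. A uniform grid achieves the best worst-case rate. Exponential dependence on the horizon is unavoidable, even with two rewards and even if only the recommended treatment must be approximated.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

Put $f=\max_ag_a$ and $\bar b_i=(\sum_ab_i(g_a)^2)^{1/2}$. Let $\mu_i^+$ and $\mu_i^-$ be the positive and negative parts of $\mu_if$. If $a$ attains the maximum at $k2^{-i}$, then $\mu_if(k)\ge\mu_ig_a(k)$. Hence $\|\mu_i^-\|\le\bar b_i$. Also $b_0(f)=\sqrt2\,|f(1)-f(0)|\le\bar b_0$.

Expanding the second differences gives $\mu_{i-1}f=S\mu_if$, where

$$(Su)(k)=\tfrac12u(2k-1)+u(2k)+\tfrac12u(2k+1).$$

The rows of $S$ sum to $2$ and its columns sum to $1$, so $\|S\|\le\sqrt2$.

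We construct a substitute for the norm that $S$ cannot decrease on nonnegative sequences. For finitely supported $u\ge0$, let each integer $k$ send a fraction $\theta_k\in[0,1]$ of $u(k)$ to the edge on its right and the remainder to the edge on its left. Define

$$[u]=\sup_\theta\Big(\sum_k\big(\theta_ku(k)+(1-\theta_{k+1})u(k+1)\big)^2\Big)^{1/2}.$$

This quantity is monotone and subadditive, and $\|u\|\le[u]\le\sqrt2\|u\|$.

We claim that $[Su]\ge[u]$. Given an allocation of $u$, allocate $Su$ by sending $\theta_{2k}u(2k)+\frac12u(2k+1)$ to the right of $k$ and the remainder to the left. The edge $\{k,k+1\}$ then receives the sum of the original loads on $\{2k,2k+1\}$ and $\{2k+1,2k+2\}$. Merging nonnegative loads cannot decrease their sum of squares, which proves the claim.

Since $S\mu_i^+=\mu_{i-1}f+S\mu_i^-\le\mu_{i-1}^++S\mu_i^-$, we obtain

$$[\mu_i^+]\le[S\mu_i^+]\le[\mu_{i-1}^+]+2\bar b_i.$$

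Thus $\|\mu_j^+\|\le2\sum_{i\le j}\bar b_i$. Adding $\|\mu_j^-\|\le\bar b_j$ completes the proof. ∎

### A.2 Proof of Proposition 5

Let $q_{t,j}$ and $v_{t,j}$ be the root-mean-square values over trajectories of $b_j(\hat Q_t(s_t^i,a_t^i,\delta(\cdot)))$ and $b_j(\hat V_t(s_t^i,\delta(\cdot)))$, respectively.

Each immediate reward is affine in $x$ with slope at most $D$ in magnitude, so its $b_j$ is at most $\sqrt2D$. Regression applies one orthogonal projection to the targets at every $x$, and hence to their second differences. Therefore

$$q_{t,j}\le\sqrt2D+v_{t+1,j}.\tag{1}$$

Lemma 4, Minkowski's inequality, and coverage applied to the second differences of $\hat\beta_t$ give

$$v_{t,j}\le3\sqrt L\sum_{i\le j}q_{t,i}.\tag{2}$$

At the last stage, $\hat Q_T(s,a,\delta(\cdot))$ is affine, with some slope $\sigma(s,a)$. Projection and coverage give $\frac1N\sum_i\sum_a\sigma(s_T^i,a)^2\le LD^2$. The function $\hat V_T(s,\delta(\cdot))$ is convex on $[0,1]$, with Lipschitz constant at most $K=\max_a|\sigma(s,a)|$. Its interior slope changes are nonnegative and sum to at most $2K$, and each endpoint contributes at most $K$ in magnitude. Its $b_j$ is thus at most $4K$. It follows that $v_{T,j}\le4\sqrt LD$, and (1) gives $q_{T-1,j}\le6\sqrt LD$.

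Now apply (1), (2) and the identity $\sum_{i\le j}\binom{i+k}{k}=\binom{j+k+1}{k+1}$. Backward induction yields

$$q_{t,j}\le D(6\sqrt L)^{T-t}\binom{j+T-t-1}{T-t-1}\qquad(t\le T-1).$$

Taking $t=1$ proves the proposition. ∎

### A.3 Proof of Lemma 6

(a) In each hidden space, let $E$ be the orthogonal projection onto the span of finitely many indicators of disjoint sets. Such projections approximate the identity uniformly on any compact set, including the image of $\Sigma$ at that layer. Replace $W_l$ by $EW_l$ for $l\le\ell$. All maps involved are 1-Lipschitz, so the errors at most add. The normalized indicators identify the range of $E$ with a Euclidean space, preserving norms and positive parts. Zero coordinates may be added to obtain any larger common width.

(b) Regardless of the action, let the transitions be

$$\mathrm{src}_i\to\mathrm{dec}_i\to\mathrm{idle}_i\to\mathrm{src}_i.$$

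Take one trajectory for each initial state and action, repeating that action throughout. Every state-action pair then occurs exactly once at each stage.

Rewards vanish except at stage $T$ in the states $\mathrm{src}_i$, where the reward is the unit vector with index $i\bmod D$. The terminal targets at the source states form the vector $\sqrt{k/D}\,J\delta$, where $J$ has orthonormal columns.

At stage $T+1-l$, put $W=W_l$, except that $W=W_1J^{\mathsf T}$ when $l=1$. Choose $X$ with

$$X(I+X^{\mathsf T}X)^{-1}=W/2.$$

To do so, keep the singular vectors of $W$ and replace each singular value $\sigma$ by the solution $\tau\in[0,1]$ of $\tau/(1+\tau^2)=\sigma/2$.

Give $(\mathrm{src}_i,a)$ the $i$th unit vector as its feature, for every $a$. Give $(\mathrm{dec}_i,1)$ the $i$th row of $\sqrt A\,X$. All other features are zero. The Gram matrix is $A(I+X^{\mathsf T}X)$.

Idle states have fitted value zero, so the targets at decision states vanish. Targets at idle states multiply zero features. If $y$ is the vector of targets at the source states, it follows that

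$$\hat\beta_t=(I+X^{\mathsf T}X)^{-1}y.$$

This is the vector of fitted values at the source states. It has norm at most $\|y\|$, and equals $y$ if $W=0$. The fitted values of action 1 at the decision states are $\sqrt A\,X\hat\beta_t=GWy$. The other actions have value zero there, so the source targets at the preceding stage are $G(Wy)^+$. Induction on $l$ proves the claims. ∎

### A.4 Proof of Lemma 7

Call a real $f\in L^2(\mathbb R)$ *$\ell$-reachable* if an $\ell$-layer network maps $(1-x,x)$ to $f(\cdot-x)$ for all $x\in[0,1]$. Write $\mathcal Ff(\omega)=\int f(y)e^{-\mathrm i\omega y}dy$. We use two rules.

1. If $f$ is $\ell$-reachable, $g$ is real and $|\mathcal Fg|\le|\mathcal Ff|$, then $g$ is $\ell$-reachable. Indeed, the multiplier $\mathcal Fg/\mathcal Ff$, with $0/0=0$, defines a real contraction that commutes with translations.
2. If $g$ is $\ell$-reachable, then $g^+$ is $(\ell+1)$-reachable.

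Let $e_K(y)=e^{-K|y|}/(2K)$, so that $\mathcal Fe_K=1/(K^2+\omega^2)$.

**The first layer.** The map

$$\delta\mapsto\Big(\delta_{[0]}+\delta_{[1]},\ \ \delta_{[1]},\ \ u\mapsto\delta_{[1]}-u(\delta_{[0]}+\delta_{[1]})\Big)\in\mathbb R^2\oplus L^2[0,1]$$

has squared Hilbert–Schmidt norm $11/3<4$. One layer therefore produces $\frac12(1,x,w_x)$, where $w_x(u)=(x-u)^+\mathbf 1_{[0,1]}(u)$. The second derivative of $e_1$ is $e_1$ minus a unit point mass at zero, so Taylor's formula gives

$$e_1(\cdot-x)=e_1-xe_1'+(e_1*w_x-w_x).$$

Here $\|e_1\|=\|e_1'\|=1/2$, and $w\mapsto e_1*w-w$ is a contraction. The right side is thus a linear function of $(1,x,w_x)$ of norm less than 2. Hence $e_1/4$ is 1-reachable.

**One further layer.** We show that, for every integer $m\ge1$,

$$\alpha e_K\text{ is $\ell$-reachable}\quad\Longrightarrow\quad\frac{\alpha m}{60}\,e_{4^mK}\text{ is $(\ell+1)$-reachable.}\tag{3}$$

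Put $R=2^m$ and

$$g(y)=y\int_K^{KR}e^{-v|y|}\,\frac{dv}v.$$

This function is odd, and positive for $y>0$. Consequently

$$\mathcal Fg^+(\omega)=\int_K^{KR}\frac{v^2-\omega^2-2\mathrm iv\omega}{(v^2+\omega^2)^2}\,\frac{dv}v,\qquad\mathcal Fg=2\mathrm i\operatorname{Im}\mathcal Fg^+ .$$

In particular,

$$|\mathcal Fg(\omega)|\le\frac4{K^2+\omega^2}\int_0^\infty\frac{|\omega|\,dv}{v^2+\omega^2}\le\frac{2\pi}{K^2+\omega^2}.$$

By the two rules, $\alpha g^+/(2\pi)$ is $(\ell+1)$-reachable. We claim that

$$|\mathcal Fg^+(\omega)|\ge\frac4{25}\cdot\frac{\ln R}{K^2R^4+\omega^2}.\tag{4}$$

By scaling and symmetry, assume $K=1$ and $\omega\ge0$.

- If $\omega\le1/2$, the real part is at least $\frac{12}{25}\int_1^2v^{-3}dv=\frac9{50}$.
- If $1/2\le\omega\le2R$, the imaginary part has magnitude at least $2\omega/(4+\omega^2)^2$. This function is unimodal, and is at least $4/(25R^3)$ at both endpoints.
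- If $\omega\ge2R$, the real part is at most $-\frac{12}{25}\omega^{-2}\ln R$.

Each case implies (4). Since $4\ln2/(50\pi)>1/60$, rule 1 gives (3).

**Iteration.** Put $k=\ell-1$. We show that $10^{-3\ell}\binom{j+k}{k}e_{2^j}$ is $\ell$-reachable.

If $k=0$ or $j<2k$, the binomial coefficient is at most $8^k$. The first layer and rule 1 then suffice, after adding layers that do nothing.

Otherwise, apply (3) $k$ times with $m=\lfloor j/(2k)\rfloor\ge j/(4k)$. Since $4^{mk}\le2^j$, the function $\frac14\big(\frac j{240k}\big)^ke_{2^j}$ is $\ell$-reachable. This suffices because $\binom{j+k}k\le\big(\frac{3ej}{2k}\big)^k$ and $360e<1000$.

Finally, for $h\le2^{-j}$,

$$|\mathcal FH_h(\omega)|\le\min\{h^2,4/\omega^2\}\le\frac5{h^{-2}+\omega^2}\le5\,\mathcal Fe_{2^j}(\omega).$$

Rule 1 completes the proof. ∎

### A.5 Proof of Theorem 3

**Upper bound.** In the coordinates $x_l=\delta_{[l]}+\dots+\delta_{[d]}$, the simplex is $\{1\ge x_1\ge\dots\ge x_d\ge0\}$. Its level-$i$ Freudenthal triangulation is cut out by the hyperplanes on which some $x_l$ or $x_l-x_{l'}$ is a multiple of $2^{-i}$. We use the following standard properties.

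- There are $2^{id}$ simplices of equal volume, and at most $D!$ meet at a vertex.
- Level $i$ refines level $i-1$.
- Each new vertex $x$ is the midpoint of an old edge with endpoints $x\pm2^{-i}e$, for some nonzero $e\in\{0,1\}^d$.

Let $F=N^{-1/2}\Phi_1\hat\beta_1$, and let $I_iF$ be its level-$i$ interpolant. The difference $I_iF-I_{i-1}F$ vanishes at old vertices. At a new vertex it equals

$$-\tfrac12\big[F(x-2^{-i}e)-2F(x)+F(x+2^{-i}e)\big].\tag{5}$$

Fix $e$. In the original coordinates it is a vector $\eta$ with entries in $\{-1,0,1\}$. On each line in this direction, the first grid point in $\Sigma$ lies on a facet. Hence at most $D(2^i+1)^{d-1}$ such lines meet the grid. On each of them, the grid points in $\Sigma$ lie in the segment from the first point $\delta^0$ to $\delta^0+\eta$. By Proposition 5, the squared norms of (5) along that line sum to at most $4^{-i}B_i^2$.

On a simplex, the squared norm of an affine function is at most the sum of its squared norms at the vertices. Summing over simplices, lines and directions gives

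$$\mathbb E\|I_iF-I_{i-1}F\|^2\le2^{-id}D!\cdot2^dD(2^i+1)^{d-1}4^{-i}B_i^2\le(C_D')^2\,2^{-3i}B_i^2.$$

We have $B_{j+m}\le B_j\binom{m+T-2}{T-2}$, as one sees by comparing the product formulas factor by factor. Since $I_iF\to F$ uniformly, the error of $I_jF$ is at most

$$C_D'\sum_{i>j}2^{-3i/2}B_i\le C_D'\,2^{-3j/2}B_j\,(1-2^{-3/2})^{-(T-1)}.$$

The bound follows because $6/(1-2^{-3/2})<10$.

**Lower bound.** Put $h=1/(16dn)$ and $\alpha=\alpha_{T-1,j}$. The linear map sending $\delta$ to the $d$ pairs $(\sum_{l'\ne l}\delta_{[l']},\delta_{[l]})$, $1\le l\le d$, has norm at most $D$. Running $d$ copies of Lemma 7 in parallel therefore gives a $(T-1)$-layer network that equals

$$Z(\delta)=\frac\alpha D\big(H_h(\cdot-\delta_{[l]})\big)_{l=1}^d$$

on $\Sigma$.

Let $\tilde Z$ be affine on each of at most $n^d$ convex pieces. Use coordinates $\delta_{[1]},\dots,\delta_{[d]}$, in which $\Sigma$ has volume $1/d!$. Pieces of $\ell^\infty$-diameter less than $8h$ have total probability at most $n^dd!\,(8h)^d\le1/2$.

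In any other piece $P$, choose $u,v$ with $\|u-v\|_\infty=8h$. Set $\xi=(u-v)/4$ and $P'=P/2+(u+v)/4$. The sets $P'$ and $P'\pm\xi$ lie in $P$, and each has probability $2^{-d}\Pr(P)$.

Some coordinate of $\xi$ has magnitude $2h$, and translates of $H_h$ at spacing $2h$ are orthogonal. Thus, for $\delta\in P'$,

$$\|Z(\delta-\xi)-2Z(\delta)+Z(\delta+\xi)\|\ge\frac\alpha D\sqrt6\,\|H_h\|=\frac{2\alpha h^{3/2}}D.$$

The same second difference of $\tilde Z$ vanishes almost everywhere on $P'$. By the triangle inequality,

$$4\|Z-\tilde Z\|_{L^2(P)}\ge\big(2^{-d}\Pr(P)\big)^{1/2}\,\frac{2\alpha h^{3/2}}D.$$

Squaring and summing over $P$ shows that every such $\tilde Z$ has error at least $c_D'\alpha n^{-3/2}$.

By Lemma 6(a), some finite network has the same property with half this constant. So does its last hidden layer $z_{T-1}$: applying the output contraction to an approximation preserves its pieces and cannot increase its error.

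Apply Lemma 6(b) to the hidden layers, with $W_T=0$. Each source state holds a fraction $1/(3k)$ of the data. Every $n^d$-piece approximation therefore has error at least

$$\frac{G^{T-1}}{\sqrt{3D}}\cdot\frac{c_D'}2\,\alpha n^{-3/2}\ge c_D\,2000^{-T}\Lambda .$$

This completes the proof. ∎

### A.6 Proof of Lemma 10

Put $h=1/(4n)$, and let $U$ be the union of the intervals $[y_i-h,y_i+h]$ for even $i$. The function

$$\psi_0(x)=\|\mathbf 1_UH_h(\cdot-x)\|/\|H_h\|$$

takes values in $[0,1]$. It equals 1 at the even-indexed points and 0 at the odd-indexed points.

Start with the network of Lemma 7 and multiply its output by $\mathbf 1_U$. Then apply an isometry taking an orthonormal basis of $L^2(\mathbb R)$ to independent standard Gaussian variables. A vector $f$ becomes a centered Gaussian of variance $\|f\|^2$, whose positive part has mean $\|f\|/\sqrt{2\pi}$. Expectation is a contraction. Thus $\ell+1$ layers compute $\kappa_0\psi_0$, where

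$$\kappa_0=\alpha_{\ell,j}\|H_h\|/\sqrt{2\pi}\ge\alpha_{\ell,j}n^{-3/2}/25.$$

Also $\kappa_0\le1$, since a network cannot increase norms.

By Lemma 6(a), a finite network computes $\kappa_0\psi_1$ with $|\psi_1-\psi_0|\le1/8$. The function $\psi=\frac18+\frac34\psi_1$ has the required range and alternation.

Add a coordinate carrying $\kappa_0(\delta_{[0]}+\delta_{[1]})=\kappa_0$ through every layer, and halve the first matrix to keep it a contraction. The output is now $\frac{\kappa_0}2(\psi_1,1)$. The linear map taking $(\psi_1,1)$ to $(1-\psi,\psi)$ has norm less than 2, so we can obtain $\frac{\kappa_0}4(1-\psi,\psi)$. Since $\kappa\le\kappa_0/4$, scaling down finishes the proof. ∎

### A.7 Proof of Theorem 9

**Part (a).** Let $g$ be the advantage function in Definition 8. Balance and Proposition 5 give $\sum_{a'}b_i(\hat Q_1(s,a',\cdot))^2\le AB_i^2/\nu$. By Lemma 4,

$$b_j(g)\le4\sqrt{A/\nu}\,\sum_{i\le j}B_i\le2\nu^{-1/2}(6\sqrt A)^T\binom{j+T-1}{T-1}.$$

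Put $\theta=1/(4\log_2A)\le1/4$. The binomial series gives

$$\binom{j+T-1}{T-1}\le2^{\theta j}(1-2^{-\theta})^{-T}\le2^{\theta j}(2/\theta)^T.$$

Hence $b_j(g)\le\Gamma2^{\theta j}$, where $\Gamma=2\nu^{-1/2}Y^T$ and $Y=48\sqrt A\log_2A$.

By (5), $\|(I_ig-I_{i-1}g)'\|_2\le2^{-i/2}b_i(g)/\sqrt2$. Since $g$ is piecewise linear, $(I_ig)'\to g'$ in $L^2[0,1]$. Summing the geometric series gives

$$\|g'-(I_jg)'\|_2\le4\Gamma\,2^{-(1/2-\theta)j}.\tag{6}$$

We may assume $m\ge8$. Choose $j$ with $m/8<2^j\le m/4$. At least $m/4$ of the intervals $[x_{2i},x_{2i+2}]$ contain no level-$j$ grid point in their interior. On each of these, $I_jg$ is monotone, while $g$ both rises and falls by at least $2\gamma$. Therefore $\|g'-(I_jg)'\|_1\ge\gamma m/2$. Comparison with (6) yields

$$m^{3/2-\theta}\le\frac{46\,Y^T}{\gamma\sqrt\nu}.$$

The exponent $1/(3/2-\theta)$ is at most $4/5$ and at most $2/3+\theta$. Moreover $Y\le A^7$, so $Y^\theta<4$. It follows that

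$$m\le22(\gamma\sqrt\nu)^{-4/5}(4Y^{2/3})^T,$$

and $4Y^{2/3}\le53\lambda_A$.

**Part (b), many actions.** Let $u$ be the largest integer with $2^{3u/2}\le10^{-4}\sqrt A\log_2A$. Then $2^u>10^{-3}\lambda_A$. For $A$ above an absolute constant $A_0$, we also have $u\ge\frac14\log_2A$, and hence

$$10^{-3}Gu\,2^{-3u/2}>1.$$

Take $j=u\ell$ and $n=2^j$. Since $\binom{j+\ell-1}{\ell-1}\ge u^{\ell-1}$,

$$G^{\ell+2}\,\frac{\alpha_{\ell,j}n^{-3/2}}{100}\ge\frac{G^2}{500u}\big(10^{-3}Gu\,2^{-3u/2}\big)^\ell.$$

Fix $\ell$, depending only on $A$, so large that the right side is at least 1 and $n^{1/(\ell+2)}>10^{-3}\lambda_A$. Put $b=\ell+2$.

Lemma 10 now applies with $\kappa=G^{-b}$. Its output is nonnegative, so the network can be written as $b$ maps of the form $z\mapsto(Wz)^+$. Repeating this block $r$ times gives, by homogeneity,

$$G^{rb}z_{rb}=\big(1-\psi^{\circ r}(x),\ \psi^{\circ r}(x)\big),$$

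where we omit padding zeros and $\psi^{\circ r}$ is the $r$-fold iterate. Append a matrix whose only nonzero row is its first, $(-\frac12,\frac12,0,\dots,0)$. Lemma 6(b) gives a problem with $rb+1$ stages in which action 1 has advantage

$$\sqrt{k/2}\;G\,\big(\psi^{\circ r}(x)-\tfrac12\big)$$

at the initial state $\mathrm{dec}_1$.

Call an interval a *crossing* of a function if the function is at most $1/4$ at one end and at least $3/4$ at the other. Each $[y_i,y_{i+1}]$ is a crossing of $\psi$ inside $[1/4,3/4]$. By induction and the intermediate value theorem, $\psi^{\circ r}$ has $n^r$ crossings in $[1/4,3/4]$ with disjoint interiors. This gives $n^r$ reversals, with a margin independent of $r$.

The width $k$ does not depend on $r$. The vector $G^lz_l$ has norm at most 1 at the start of each block, and hence norm at most $\max\{1,G\}^b$ throughout. By Lemma 6(b), all fitted values are bounded independently of $r$. Multiplying the rewards by a sufficiently small constant brings the fitted values into $[-1,1]$ and leaves a positive margin independent of $r$.

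For a general horizon, take $r=\lfloor(T-1)/b\rfloor$ and append final stages with zero rewards. These do not change the earlier fits. We obtain at least $\lambda^T$ reversals for all large $T$, for some $\lambda>10^{-3}\lambda_A$.

**Part (b), any number of actions.** Given $A\ge2$, choose $q$ with $A^q>A_0$ and build the preceding problem with $A^q$ actions. Identify its actions with sequences of $q$ ordinary actions, taking action 1 to be $(1,\dots,1)$.

Replace each stage by $q$ substages, whose states record the original state and the part of the sequence chosen so far. The last substage uses the original features and rewards. The others use zero rewards and one indicator feature per state-action pair. The new problem is balanced. Each indicator regression copies the value of the unique successor state, so the substages together maximize over all $A^q$ sequences.

For the original first stage, keep only its last substage. The initial state $(\mathrm{dec}_1,1,\dots,1)$ then has the same advantage function as before. The sample size, feature count and fitted values remain bounded independently of $T$. After padding the horizon as above, the base of growth exceeds

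$$\big(10^{-3}\lambda_{A^q}\big)^{1/q}=A^{1/3}\big(10^{-9}q^2\log_2^2A\big)^{1/(3q)},$$

which is greater than $A^{1/3}$ for large $q$.

For $A>A_0$, use whichever of the two constructions has the larger base. For $A\le A_0$, the second suffices, because $A^{1/3}\ge c\lambda_A$ for a suitable absolute constant $c\le10^{-3}$. ∎

## References

L. Barrett and S. Narayanan. Learning all optimal policies with multiple criteria. In *International Conference on Machine Learning*, pages 41–47, 2008.

G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97(2):351–360, 1991.

Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.

K. Etessami, M. Kwiatkowska, M. Y. Vardi, and M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4(4), 2008.

D. J. Lizotte, M. Bowling, and S. A. Murphy. Linear fitted-Q iteration with multiple reward functions. *Journal of Machine Learning Research*, 13:3253–3295, 2012.

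W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39(1):162–175, 1991.

G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In *Advances in Neural Information Processing Systems*, 2014.

S. A. Murphy. A generalization error for Q-learning. *Journal of Machine Learning Research*, 6:1073–1097, 2005.

R. Musina and A. I. Nazarov. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425, 2017.

S. Neumayer, A. Goujon, P. Bohra, and M. Unser. Approximation of Lipschitz functions using deep spline neural networks. arXiv:2204.06233, 2022.

P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Commentationes Mathematicae Universitatis Carolinae*, 33(1):57–66, 1992.

M. Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, 2016.

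J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? In *International Conference on Learning Representations*, 2021.

Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
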